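\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Pow}{\mathcal P}
\newcommand{\Bag}{\mathcal B}
\newcommand{\Mon}{\mathcal M}
\newcommand{\Dist}{\mathcal D}
\newcommand{\Cl}{\mathbf F}
\newcommand{\hearts}{\heartsuit}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\game}{\mathsf G_\chi}
\newcommand{\type}{\mathsf{type}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\OS}{\mathrm{OS}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\PH}{\mathrm{PH}}
\newcommand{\PSpace}{\textup{\textsc{PSpace}}}
\newcommand{\ExpTime}{\textup{\textsc{ExpTime}}}

\title{A Complexity Classification of\\ Coalgebraic $\mu$-Calculi of Bounded Arity}
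\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Satisfiability in the coalgebraic $\mu$-calculus is known to be in \ExpTime{} under a mild condition on the one-step logic. We determine when one can do better. We attach to every logic a \emph{degree}, which counts how many successors of a state can be forced to receive unboundedly many formulae at once. For logics with propositional atoms and modalities of bounded arity, over any set functor, satisfiability is in \PSpace{} iff the degree is at most~$1$ and one-step satisfiability is in \PSpace. It is in the polynomial hierarchy iff the degree is~$0$ and one-step satisfiability is in the polynomial hierarchy. The `if' parts are unconditional. The `only if' parts assume, respectively, that exponential time cannot be simulated in subexponential space, and that linear space cannot be simulated in subexponential time with boundedly many alternations.

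The remaining results need no complexity assumptions. Degree~$0$ is equivalent to the polynomial model property at every fixed alternation depth. One non-constant modality, with its dual, always makes satisfiability $\Pi_2^p$-hard, and over Markov chains \ExpTime-hard. For every finite set of monotone modalities over a Kripke polynomial functor with finite constants, possibly with bounded counting, satisfiability is complete for one of $\NP$, $\Pi_2^p$, \PSpace, and \ExpTime.
\end{abstract}

\section{Introduction}

The modal $\mu$-calculus has been adapted to many kinds of systems, among them Markov chains, weighted graphs, and concurrent games. The \emph{coalgebraic $\mu$-calculus}~\cite{CKP11} treats these logics together: a set functor fixes the type of systems, and monotone predicate liftings fix the modalities. A central aim of the theory is to read off the complexity of such a logic from its \emph{one-step logic}, the fragment that describes a single transition. Hausmann and Schr\"oder~\cite{HS24} have achieved this for upper bounds at the level of exponential time. They show that satisfiability is in \ExpTime{} whenever a strict form of one-step satisfiability is, and this covers graded and probabilistic $\mu$-calculi with polynomial inequalities.

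A generic upper bound does not tell us which logics need it. The relational $\mu$-calculus is \ExpTime-complete~\cite{FL79,EJ99}, but the linear-time $\mu$-calculus is in \PSpace~\cite{Var88}, and the alternation-free monotone $\mu$-calculus is in $\NP$~\cite{HS20}. Each of these results has its own proof. To our knowledge, there has been neither a generic lower bound for coalgebraic $\mu$-calculi beyond $\NP$-hardness nor a criterion that separates the cheaper ones from the rest.

We show that one invariant of the one-step logic is responsible. To satisfy a conjunction of modal formulae, a state distributes their arguments over its successors. Often, a successor that receives many arguments can be replaced by several successors that receive only a few each. The \emph{degree} of the logic is, roughly, the number of successors for which this can fail, however generously we interpret `a few'. The monotone $\mu$-calculus has degree~$0$, the linear-time $\mu$-calculus has degree~$1$, and the relational $\mu$-calculus has infinite degree.

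All logics in this paper have propositional atoms and are closed under duals. Our main results are as follows.
\begin{enumerate}
\item For \emph{every} logic with modalities of bounded arity, satisfiability is in \PSpace{} iff the degree is at most~$1$ and one-step satisfiability is in \PSpace. It is in the polynomial hierarchy $\PH$ iff the degree is~$0$ and one-step satisfiability is in $\PH$. The `only if' parts rest on unproved exponential strengthenings of $\PSpace\neq\ExpTime$ and $\PH\neq\PSpace$, respectively. Unconditionally, such a logic has the polynomial model property at every fixed alternation depth iff its degree is~$0$ (Theorem~\ref{thm:main}).
\item Every logic with a non-constant modality is $\Pi_2^p$-hard (Theorem~\ref{thm:pi2}). Over Markov chains, it is \ExpTime-hard (Proposition~\ref{prop:markov}).
\item Suppose that there are finitely many modalities and that the functor is built from the identity, finite constants, sums, products, powerset, and bounded multisets. Then satisfiability is $\NP$-complete if all modalities are constant. Otherwise it is $\Pi_2^p$-complete in degree~$0$, \PSpace-complete in degree~$1$, and \ExpTime-complete in all higher degrees (Theorem~\ref{thm:four}). This needs no complexity assumption.
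\end{enumerate}
The main difficulty in the lower bounds is that an arbitrary logic has no box modality with which to hand a machine configuration to the next state. We know only that some successor receives many arguments, and the model chooses which. We therefore spread the configuration over the arguments by an error-correcting code. For the upper bounds, we show that in degree at most~$1$, all essential branching in the satisfiability game passes through polynomially many positions.

\paragraph{Overview of the material.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:degree} introduces the degree. Section~\ref{sec:game} presents a satisfiability game, and Section~\ref{sec:automata} a small automaton for its winning condition. Upper and lower bounds follow in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:class} combines them and proves the amplification lemma behind the third result.

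\paragraph{Related Work.}
We take one-step pairs, the model checking game, and the \ExpTime{} bound from~\cite{HS24}. Earlier generic upper bounds are in~\cite{CKP11,FLV10}. Our satisfiability game is a variant of the games in these papers, which go back to~\cite{NW96}. The closest precursor of our treatment of degree~$0$ is~\cite{HS20}, which exploits that a monotone modal step passes on only two formulae. It concerns one logic and the alternation-free case.

Classifications are known for normal modal logics without fixpoints, by frame conditions~\cite{Lad77,HR07} and by available connectives~\cite{HSS10}. The form of our first result follows Grohe's theorem on homomorphism problems~\cite{Gro07}, which also uses a strengthened separation to handle obstructions of uncontrolled size. Our $\Pi_2^p$-hardness proof adapts the use of two simultaneous parity conditions in~\cite{CHP07}. Determinization of parity automata into Rabin automata is treated in~\cite{SV14}, and we claim no novelty for Section~\ref{sec:automata} beyond its short self-contained form. It combines lexicographically best runs~\cite{MS95,FKVW15} with Safra's naming of tree nodes~\cite{Saf88}.

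\section{The Coalgebraic $\mu$-Calculus}\label{sec:prelim}

\paragraph{Logics.}
A \emph{logic} consists of a set functor $F$ with $F1\neq\emptyset$ and a set $\Lambda$ of modalities. Each $r$-ary $\hearts\in\Lambda$ is interpreted by a \emph{monotone predicate lifting}. This is a family of monotone maps $\sem\hearts_X\colon\Pow(X)^r\to\Pow(FX)$ that is natural, meaning that
\[
\sem\hearts_X(g^{-1}[A_1],\dots,g^{-1}[A_r])=(Fg)^{-1}[\sem\hearts_Y(A_1,\dots,A_r)]\qquad\text{for }g\colon X\to Y.
\]
With $\hearts$, the set $\Lambda$ contains the dual $\overline\hearts$, obtained by complementing the arguments and the result. A modality is \emph{constant} if all maps $\sem\hearts_X$ are constant, and the logic is \emph{trivial} if all its modalities are constant. It has \emph{bounded arity} if there is a bound on the arities in~$\Lambda$.

\paragraph{Syntax and semantics.}
Formulae are given by
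\[
\phi,\psi::=\bot\mid\top\mid p\mid\neg p\mid\phi\land\psi\mid\phi\lor\psi\mid\hearts(\phi_1,\dots,\phi_r)\mid X\mid\mu X.\,\phi\mid\nu X.\,\phi,
\]
where $p$ ranges over a countably infinite set of atoms. We do not assume guardedness. A \emph{model} is a coalgebra $\xi\colon C\to FC$ with a valuation of the atoms. A state $x$ satisfies $\hearts(\phi_1,\dots,\phi_r)$ iff $\xi(x)\in\sem\hearts_C(\sem{\phi_1},\dots,\sem{\phi_r})$; the other clauses are standard. The \emph{size} of a formula is its length, with modalities coded as strings so that formulae can be parsed in polynomial time. We write $\Sat$ for the satisfiability problem of closed formulae.

\paragraph{Model checking games.}
Let $\chi$ be a closed formula of size $n$ and alternation depth $k\le n$, with bound variables renamed apart. Its \emph{closure} $\Cl$ is the least set that contains $\chi$ and is closed under taking arguments of Boolean and modal operators and under unfolding fixpoints. We have $|\Cl|\le n$.

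The \emph{model checking game} has positions $(x,\phi)\in C\times\Cl$. Player $\exists$ picks disjuncts, player $\forall$ picks conjuncts, and fixpoints are unfolded. Truth constants and (negated) atoms end the play, with the evident winner. At $(x,\hearts(\phi_1,\dots,\phi_r))$, player $\exists$ picks sets $D_i$ with $\xi(x)\in\sem\hearts_C(D_1,\dots,D_r)$, and $\forall$ moves to some $(y,\phi_i)$ with $y\in D_i$. In all our games, a player who cannot move loses.

Call an infinite sequence over $\{0,\dots,k\}$ \emph{bad} if its greatest recurring element is odd. By~\cite[Section~3]{HS24}, there is a polynomial-time computable priority map $\Omega\colon\Cl\to\{0,\dots,k\}$ with the following property. If $\forall$ wins exactly those infinite plays whose priority sequence is bad, then $\exists$ wins $(x,\phi)$ iff $x\models\phi$. She then has one history-free strategy that wins all these positions.

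\section{One-Step Satisfiability and the Degree}\label{sec:degree}

\begin{defi}[One-step pairs]
A \emph{one-step formula} $\gamma$ is a finite set of \emph{literals} $\hearts(v_1,\dots,v_r)$. The $v_i$ are variables, which may be repeated, and we write $V$ for the set of variables in~$\gamma$. A \emph{marking} of a set $X$ is a map $\rho\colon X\to\Pow(V)$. An element $t\in FX$ \emph{satisfies} $\gamma$ under $\rho$ if it satisfies every literal when $v$ is interpreted as $\{x\mid v\in\rho(x)\}$.

A \emph{one-step pair} $(\gamma,\Theta)$ has, in addition, a family $\Theta\subseteq\Pow(V)$. Put $\Theta^+=\Theta\cup\{\emptyset\}$. The pair is \emph{satisfiable} if some $t\in F\Theta^+$ satisfies $\gamma$ under the inclusion $\Theta^+\to\Pow(V)$. The \emph{one-step satisfiability problem} $\OS$ is to decide this, given $\gamma$ and a list of the members of~$\Theta$.
\end{defi}

Thus $\Theta$ lists the combinations of arguments that a successor may receive. In the \emph{strict} problem of~\cite{HS24}, only $\gamma$ counts towards the input size; in $\OS$, the family $\Theta$ counts too. We also differ from~\cite{HS24} in always admitting the empty combination.

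\begin{lem}[Covering]\label{lem:cover}
Let $t\in FX$ satisfy $\gamma$ under $\rho$. If $g\colon X\to Y$ and $\rho(x)\subseteq\rho'(g(x))$ for all $x$, then $Fg(t)$ satisfies $\gamma$ under $\rho'$. In particular, $(\gamma,\Theta)$ is satisfiable if every $\rho(x)$ is contained in a member of~$\Theta^+$.
\end{lem}
\begin{proof}
By monotonicity, $t$ satisfies $\gamma$ under $\rho'\circ g$. Now apply naturality.
\end{proof}

\begin{defi}[Degree]
Write $\Theta|_d$ for the family of all sets of size at most $d$ that are contained in a member of~$\Theta$. A set $u\in\Theta$ is \emph{$d$-essential} in a satisfiable pair $(\gamma,\Theta)$ if
\[
\bigl(\gamma,\;(\Theta\setminus\{u\})\cup\{u\}|_d\bigr)
\]
is unsatisfiable. A \emph{$(d,b)$-witness} is a satisfiable pair together with $b$ distinct $d$-essential sets. The \emph{degree} of the logic is the supremum of all $b$ such that there is a $(d,b)$-witness for every~$d$. The logic has \emph{polynomial $b$-witnesses} if $(d,b)$-witnesses, using modalities of bounded arity, can be computed in time polynomial in~$d$.
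\end{defi}

This definition suits lower bounds. For upper bounds we use the following reformulation.

\begin{lem}[Splitting]\label{lem:split}
The degree is at most $b$ iff there is $d\ge1$ such that every satisfiable pair $(\gamma,\Theta)$ has a subfamily $\Theta'\subseteq\Theta$ with $|\Theta'|\le b$ for which $(\gamma,\Theta'\cup\Theta|_d)$ is satisfiable.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:cover}, such a $\Theta'$ contains every $d$-essential set. This proves `if'. Conversely, choose $d\ge1$ such that there is no $(d,b+1)$-witness. Let $\Theta'\subseteq\Theta$ be minimal such that $(\gamma,\Theta'\cup\Theta|_d)$ is satisfiable. By minimality, every $u\in\Theta'$ is $d$-essential in this pair, since $\{u\}|_d\subseteq\Theta|_d$. Hence $|\Theta'|\le b$.
\end{proof}

\begin{exa}[Degrees]\label{ex:degree}\leavevmode
\begin{enumerate}
\item\label{ex:K} In the \emph{relational $\mu$-calculus}, take $\gamma=\{\Box a_0,\dots,\Box a_d,\Diamond c_1,\dots,\Diamond c_b\}$ and let $\Theta$ consist of the sets $\{a_0,\dots,a_d,c_i\}$. All of them are $d$-essential, so the degree is infinite.
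\item In the \emph{linear-time $\mu$-calculus}, $F$ is the identity, and $(\gamma,\Theta)$ is satisfiable iff $V\in\Theta^+$. The degree is~$1$.
\item\label{ex:mon} In the \emph{monotone $\mu$-calculus}, $FX=\Mon X$ is the set of upwards closed $N\subseteq\Pow(X)$, and $\Diamond A$ means $A\in N$. A pair is satisfiable iff $\{a,c\}$ is contained in a member of $\Theta$ whenever $\Diamond a,\Box c\in\gamma$~\cite{Var89}. The degree is~$0$, with $d=2$.
\item\label{ex:core} Restrict $\Mon$ to systems $N$ in which any finitely many members intersect. This models an agent whose beliefs are jointly consistent but not closed under conjunction. Satisfiability now also requires that all variables under diamonds lie in one member of $\Theta^+$. The degree is~$1$, and $(\{\Diamond a_0,\dots,\Diamond a_d\},\{V\})$ is a $(d,1)$-witness. With two independent agents, two disjoint copies of this pair form a $(d,2)$-witness.
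\item\label{ex:amc} Consider the \emph{alternating-time $\mu$-calculus} with a fixed number $N\ge2$ of agents, without the modalities for the empty and the grand coalition. The one-step complete rules for coalition logic~\cite{SP09,CKP11} give the following criterion. Select from $\gamma$ literals for pairwise disjoint coalitions, and possibly one dual literal for a coalition that contains all of these. The pair is satisfiable iff the variables of every such selection lie in one member of $\Theta^+$. A selection has at most $N+1$ literals, so the degree is~$0$.
\end{enumerate}
In all these examples, $\OS$ is decidable in polynomial time.
\end{exa}

\section{Satisfiability Games}\label{sec:game}

We order priorities by how much they favour $\forall$:
\[
\dots\sqsubset4\sqsubset2\sqsubset0\sqsubset1\sqsubset3\sqsubset\dots
\]
The numerical maximum is monotone for this order, and a sequence that lies pointwise $\sqsubseteq$-above a bad sequence is bad.

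\begin{defi}[Links and traces]
A \emph{link} from $S\subseteq\Cl$ to $S'\subseteq\Cl$ is a partial map $R\colon S\times S'\rightharpoonup\{0,\dots,k\}$ such that for each $\psi\in S'$, some $R(\phi,\psi)$ is defined. A \emph{trace} through consecutive links $R_0,R_1,\dots$ is a sequence $\phi_0,\phi_1,\dots$ for which all priorities $R_t(\phi_t,\phi_{t+1})$ are defined. An infinite trace is \emph{bad} if its sequence of priorities is bad. The \emph{product} of finitely many consecutive links maps $(\phi,\psi)$ to the $\sqsubseteq$-greatest number that occurs as the maximal priority on a trace from $\phi$ to~$\psi$, if there is such a trace.
\end{defi}

By the two facts above, products can be computed one factor at a time, and:
\begin{itemize}
\item[$(*)$] Whether a sequence of links has a bad trace is unaffected by cutting it into finite blocks and replacing each block by its product. It is also unaffected by dropping a finite prefix.
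\end{itemize}

A \emph{choice function} $\tau$ picks a disjunct of every disjunction in $\Cl$. Its \emph{local graph} on $\Cl$ has edges from disjunctions to the chosen disjunct, from conjunctions to both conjuncts, and from fixpoints to their unfolding. We call $\tau$ \emph{consistent} for $S$ if the part of this graph reachable from $S$ contains neither $\bot$, nor an atom together with its negation, nor a cycle with odd maximal priority.

A \emph{slot} is an argument position of a modal formula reachable from~$S$. Using the slots as variables, we regard the reachable modal formulae as a one-step formula $\gamma_{S,\tau}$. For a set $u$ of slots, let $S_u$ be the set of formulae that occupy these slots. We define a link $R_u$ from $S$ to $S_u$ as follows. Consider all local paths from $\phi$ to a modal formula that has $\psi$ in a slot belonging to~$u$. Then $R_u(\phi,\psi)$ is the $\sqsubseteq$-greatest of their maximal priorities. It is computable in polynomial time.

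\begin{defi}[Satisfiability game]
The game $\game$ starts at $\{\chi\}$. At a position $S$, player $\exists$ makes a \emph{move} $(\tau,\Theta)$, where $\tau$ is consistent for $S$ and $(\gamma_{S,\tau},\Theta)$ is satisfiable. Then $\forall$ picks a nonempty $u\in\Theta$, the link $R_u$ is recorded, and the play continues at $S_u$. Player $\forall$ wins an infinite play iff the recorded links have a bad trace.
\end{defi}

We present a strategy of $\exists$ as a \emph{strategy graph}. This is a rooted graph in which each node carries a position and a move, and has one successor for each reply of $\forall$. Every strategy has such a graph, with partial plays as nodes.

\begin{lem}[Soundness and completeness]\label{lem:game}\leavevmode
\begin{enumerate}
\item A winning strategy graph with node set $Q$ yields a model of $\chi$ with $|Q|+1$ states.
\item If $\chi$ is satisfiable, then $\exists$ wins $\game$. If $b$ and $d$ are as in Lemma~\ref{lem:split}, she wins using only moves in which at most $b$ members of $\Theta$ have more than $d$ elements.
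\end{enumerate}
\end{lem}
\begin{proof}
(1) Put $C=Q\cup\{\star\}$, with $\xi(\star)$ arbitrary. Let $q\in Q$ carry $S$ and $(\tau,\Theta)$. Make those atoms true at $q$ that are reachable, unnegated, from $S$. Choose $t\in F\Theta^+$ satisfying $\gamma_{S,\tau}$. Let $g\colon\Theta^+\to C$ send $\emptyset$ to $\star$ and every other $u$ to the $u$-successor of $q$, and put $\xi(q)=Fg(t)$.

In the model checking game, $\exists$ follows $\tau$ at~$q$. For a slot $v$ she plays the set $\{g(u)\mid v\in u\}$, which is legal by Lemma~\ref{lem:cover}. A play from the root and $\chi$ then visits $q$ only with formulae reachable from~$S$. By consistency, $\exists$ wins all plays with finitely many modal steps. Any other play determines a play of $\game$ that follows the strategy, together with a trace through it. The maximal priorities between modal steps lie pointwise $\sqsubseteq$-below the priorities of this trace. The trace is not bad, so $\exists$ wins.

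(2) Take a model of $\chi$ and a history-free winning strategy $\sigma$ in its model checking game. At position $S$, player $\exists$ remembers a state $x$ such that $\sigma$ wins $(x,\phi)$ for all $\phi\in S$. She lets $\tau$ agree with $\sigma$ at $x$, so $\tau$ is consistent for~$S$. For each slot $v$, the strategy $\sigma$ provides a set $D_v$. Put $\rho(y)=\{v\mid y\in D_v\}$ and $\Theta=\rho[C]$. Then $\xi(x)$ satisfies $\gamma_{S,\tau}$ under $\rho$, so $(\gamma_{S,\tau},\Theta)$ is satisfiable. She plays $\Theta$, or the family $\Theta'\cup\Theta|_d$ given by Lemma~\ref{lem:split}. When $\forall$ picks $u$, she remembers a state $y$ with $u\subseteq\rho(y)$. Given a trace, insert local paths that attain its priorities. The result is a play that follows $\sigma$, so the trace is not bad.
\end{proof}

\section{Small Tracking Automata}\label{sec:automata}

Fix $d\ge1$. A \emph{hub} is a nonempty set of at most $d$ formulae in $\Cl$. An \emph{edge} is a triple $(S,R,S')$ of two hubs and a link between them. There are polynomially many edges. We need an automaton for bad traces whose size stays polynomial although $k$ is unbounded.

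Recall that a \emph{Rabin condition} is a list of pairs of sets of transitions. A run is accepting if, for some pair, it meets the first set finitely often and the second infinitely often.

\begin{lem}[Tracking]\label{lem:rabin}
For fixed $d$, one can compute from $\chi$ in polynomial time a deterministic Rabin automaton with at most $3d(k+1)$ pairs that accepts an infinite path of edges starting at $\{\chi\}$ iff the path has a bad trace. Its state determines the current hub.
\end{lem}
\begin{proof}
Let the path have hubs $S_t$ and links $R_t$. We choose one parent in $S_t$ for each element of $S_{t+1}$, and then look for a bad branch in the resulting tree.

\emph{Choice of parents.} We use real vectors indexed by the \emph{levels} $k,\dots,0$ and ordered lexicographically, with level $k$ most significant. The vector $x\oplus_t p$ arises from $x$ as follows. Levels above $p$ are kept, and levels below $p$ are set to~$0$. Level $p$ is increased by $2^{-t}$ if $p$ is odd, and is set to $-t-1$ if $p$ is even. Put $x_0(\chi)=0$ and
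\[
x_{t+1}(\psi)=\max\{x_t(\phi)\oplus_t R_t(\phi,\psi)\mid R_t(\phi,\psi)\text{ is defined}\}.
\]
The \emph{parent} of $\psi$ is the first $\phi$, in a fixed order on $\Cl$, that attains the maximum.

The \emph{comparison} of two vectors records whether they are equal and, if not, the highest level at which they differ and which one is larger. At time $t$, odd levels hold multiples of $2^{-t+1}$, and even levels hold integers between $-t$ and~$0$. Hence the comparison of $x\oplus_t p$ and $y\oplus_t p'$ depends only on $p$, $p'$, and the comparison of $x$ and $y$. Indeed, assume $p\ge p'$.
\begin{itemize}
\item If $x$ and $y$ differ above level $p$, or at level $p$ with $p$ odd, the comparison is unchanged.
\item Otherwise, the new vectors are equal if $p=p'$. If $p>p'$, they first differ at level $p$, and $x\oplus_tp$ is the larger one iff $p$ is odd.
\end{itemize}
So the automaton can determine all parents by storing the current hub and the comparisons between its elements. For the latter there are at most $(2k+3)^{d^2}$ possibilities.

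\emph{A bad trace yields a bad branch.} Let $(\phi_t)$ be a trace whose greatest recurring priority $p$ is odd. From some time on, the restriction of $x_t(\phi_t)$ to the levels $\ge p$ never decreases, and it increases infinitely often. Let $q\ge p$ be the highest level that changes infinitely often. For large $t$, the levels above $q$ are constant and level $q$ is non-decreasing. Even levels hold non-positive integers, so $q$ is odd.

Let $\pi_t$ be the tree path from the root to $\phi_t$; its priorities determine $x_t(\phi_t)$. Suppose that the last priority above $q$ on $\pi_t$ is $p'$, at time~$s$. Then level $p'$ holds either $-s-1$ or an odd multiple of $2^{-s}$. Since these levels are eventually constant, there is $s_0$ such that no $\pi_t$ has a priority above $q$ after time~$s_0$.

Level $q$ holds $\sum_{s\in H_t}2^{-s}$, where $H_t$ is a finite set of times at which $\pi_t$ has priority~$q$. The characteristic sequences of the $H_t$ are therefore eventually non-decreasing in the lexicographic order. They converge pointwise to a set $H$, and eventually $H_t\le H$. If $H$ were finite, then eventually $H\subseteq H_t$ and hence $H_t=H$, contradicting the choice of~$q$. So $H$ is infinite. By K\"onig's lemma, there is an infinite branch each of whose prefixes is a prefix of infinitely many $\pi_t$. It has priority $q$ at all times in $H$ and no higher priority after $s_0$, so it is bad. Conversely, every branch is a trace.

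\emph{Detection of bad branches.} At time $t$, label each arc of the tree built so far with the set of its descendants in $S_t$. The arcs with a given nonempty label form a path, which we call a \emph{segment}. Any two labels are nested or disjoint, so there are fewer than $2d$ segments. For each segment, the automaton stores its label, its maximal priority, and a \emph{name} in $\{1,\dots,3d\}$. This gives polynomially many states.

In a step, each label is replaced by the set of children of its members, and the new arc into $\psi$ gets the label $\{\psi\}$. Segments whose label becomes empty disappear. Pieces with equal labels are concatenated. The piece closest to the root, which had the largest old label, keeps its name, and this name \emph{emits} the maximal priority of the pieces appended to it, if there are any. A segment that consists only of a new arc gets a name that was not in use before the step. The automaton accepts iff some name is eventually always in use and emits an infinite bad sequence. This is a Rabin condition with one pair for each name and each odd priority.

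Such a name belongs to a segment that has a fixed first arc and grows forever. It emits the maxima of consecutive blocks of an infinite branch, so this branch is bad. Conversely, consider a bad branch. There are at most $d$ infinite branches, so it has an arc $e$ that lies on no other. The segment of $e$ changes its name only when its first arc moves towards the root, hence finitely often. By K\"onig's lemma, every later arc of the branch eventually has the same label as~$e$. So the final name of this segment emits a bad sequence.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

Let the degree be $b\in\{0,1\}$, and fix $d$ as in Lemma~\ref{lem:split}. Call a set of slots \emph{large} if it has more than $d$ elements, and \emph{small} otherwise. By Lemma~\ref{lem:game}, we may restrict $\exists$ to moves with at most $b$ large sets. In each round, $\forall$ then has at most one reply that is not small, and every small reply leads to a hub.

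\begin{defi}[Hub game]
An \emph{excursion} from a hub $S$ is a finite or infinite sequence of moves of $\exists$. The first move is made at $S$, and each later move is made at the position determined by the large set of the preceding move. The sequence ends exactly when a move has no large set. It is \emph{safe} if it is finite or if the links $R_0,R_1,\dots$ of its large sets have no bad trace. Its \emph{exits} are the edges
\[
(S,\;R_0\cdots R_{t-1}R_u,\;S_u),
\]
where $u$ is a nonempty small set in move number~$t$. A set of edges leaving $S$ is \emph{admissible} if it contains all exits of some safe excursion from~$S$.

The \emph{hub game} starts at $\{\chi\}$. In each round, $\exists$ picks an admissible set and $\forall$ picks an edge in it. Player $\forall$ wins an infinite play iff it has a bad trace.
\end{defi}

\begin{lem}\label{lem:hub}
Player $\exists$ wins the hub game iff $\chi$ is satisfiable.
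\end{lem}
\begin{proof}
Suppose that $\exists$ has a restricted winning strategy in $\game$. At a hub, she considers the excursion that this strategy produces if $\forall$ keeps picking the large set. It is safe by $(*)$, and she plays its set of exits. When $\forall$ picks an exit, she extends the play of $\game$ accordingly. An infinite play of the hub game thus consists of block products of a play of $\game$ that she wins, so she wins by $(*)$.

Conversely, given a winning strategy in the hub game, she follows the corresponding safe excursions in $\game$. A play that eventually stays in one excursion is won by safety. A play with infinitely many exits is won by $(*)$. Now apply Lemma~\ref{lem:game}.
\end{proof}

\begin{lem}[Admissibility]\label{lem:adm}
If $b=0$ and $\OS\in\Sigma_j^p$ with $j\ge1$, then admissibility is in $\Sigma_j^p$. If $b\le1$ and $\OS\in\PSpace$, then admissibility is in \PSpace.
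\end{lem}
\begin{proof}
A restricted move has polynomial size and is checked with one call to $\OS$. For $b=0$ an excursion is a single move, which we guess.

For $b=1$ we guess the excursion move by move. We store the current position $S_t$ and the product $P_t=R_0\cdots R_{t-1}$, and check that all exits lie in the given set. We accept if the excursion ends. We also accept on finding $0<s<t$ such that $(S_s,P_s)=(S_t,P_t)$ and the link $M=R_s\cdots R_{t-1}$, viewed as a graph, has no cycle with odd maximal priority. In that case, repeating the moves from $s$ to $t-1$ forever creates no new exits, and gives a safe excursion by $(*)$.

Conversely, take an infinite safe excursion. By Ramsey's theorem, there is an infinite set of times on which $(S_t,P_t)$ is constant and between any two of which the product is the same link~$M$. By $(*)$, the sequence $M,M,\dots$ has no bad trace, so $M$ has no odd cycle and the procedure can accept. It uses nondeterministic polynomial space, and Savitch's theorem applies.
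\end{proof}

\begin{thm}[Upper bounds]\label{thm:upper}\leavevmode
\begin{enumerate}
\item If the logic is trivial and $\OS\in\NP$, then $\Sat\in\NP$.
\item If the degree is $0$ and $\OS\in\Sigma_j^p$ with $j\ge1$, then $\Sat\in\Pi_{j+1}^p$.
\item If the degree is at most $1$ and $\OS\in\PSpace$, then $\Sat\in\PSpace$.
\item If the degree is $0$, then for every fixed $k$, the satisfiable formulae of alternation depth at most $k$ have models with polynomially many states. If also $\OS\in\NP$, their satisfiability problem is in $\NP$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) In a trivial logic, $(\gamma,\Theta)$ is satisfiable iff $(\gamma,\emptyset)$ is. So $\exists$ wins $\game$ iff she has a first move of the form $(\tau,\emptyset)$.

(2), (3) The product of the hub game with the automaton of Lemma~\ref{lem:rabin} is a finite game in which $\forall$ has a Rabin objective. Such games are determined. If the Rabin player wins, he has a history-free winning strategy; otherwise his opponent wins with an amount of memory bounded in terms of the number of pairs~\cite{Zie98}.

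We claim that $\forall$ wins iff there is a set $Y$ of transitions of the automaton such that
\begin{enumerate}
\item[(a)] every infinite run within $Y$ from the initial state is accepting, and
\item[(b)] at every state reachable within $Y$, the edges whose transitions lie outside $Y$ do not form an admissible set.
\end{enumerate}
Admissible sets are closed upwards, so (b) says that $\forall$ can always stay within $Y$. By (a), he then wins. Conversely, let $Y$ consist of the transitions used by a history-free winning strategy. Then (b) holds. Every run within $Y$ arises from a play that follows the strategy, which gives~(a).

The set $Y$ has polynomial size. Failure of (a) is witnessed by a reachable strongly connected subset of $Y$ that satisfies no Rabin pair, and so is in $\NP$. Condition (b) takes polynomially many admissibility tests. By Lemmas~\ref{lem:hub} and~\ref{lem:adm}, unsatisfiability is in $\Sigma_{j+1}^p$ or \PSpace, respectively.

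(4) For fixed $k$, the number of pairs is bounded. So if $\chi$ is satisfiable, $\exists$ wins the product game with bounded memory. Excursions are single moves, so this gives a winning strategy graph of polynomial size for $\game$ that uses only small sets. Lemma~\ref{lem:game} yields the model. For the $\NP$ bound, guess the graph and verify its moves. Then check in polynomial time that its product with the automaton has no accepting run.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Given a one-step pair $(\gamma,\Theta)$, we reserve an atom for every $u\in\Theta$. The formula $\type(u)$ says that the atom for $u$ is the only true one among these. A state satisfying it has \emph{type} $u$, so every state has at most one type.

\begin{lem}\label{lem:os}
$\OS$ reduces to $\Sat$ in polynomial time.
\end{lem}
\begin{proof}
Replace each variable $v$ in $\bigwedge\gamma$ by $\bigvee_{u\in\Theta,\,v\in u}\type(u)$. If the result is satisfiable, then so is $(\gamma,\Theta)$, by Lemma~\ref{lem:cover}. Conversely, if $t\in F\Theta^+$ satisfies $\gamma$, take the model on $\Theta^+$ in which $\xi$ is constantly $t$ and each $u\in\Theta$ has type~$u$.
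\end{proof}

When building models from a satisfiable pair, we fix $t\in F\Theta^+$ satisfying $\gamma$. We include a \emph{dummy} state for each $u\in\Theta^+$, with an arbitrary transition structure and of type $u$ if $u\in\Theta$. To \emph{attach} states $y_i$ of distinct types $u_i$ to a state $x$ means to put $\xi(x)=Fg(t)$, where $g(u_i)=y_i$ and $g$ sends all other sets to their dummies.

\paragraph{Simulating machines.}
A \emph{$b$-ary system} of dimension $m$ is a Boolean circuit that defines a relation $T\subseteq\{0,1\}^m\times(\{0,1\}^m)^b$. A set $Z\subseteq\{0,1\}^m$ is \emph{closed} if for each $c\in Z$ there is $z\in Z^b$ with $(c,z)\in T$. A configuration is \emph{live} if it lies in a closed set.

Let $s(n)\ge n$ be a polynomial. Acceptance by a halting deterministic machine in space $O(s)$ reduces in polynomial time to liveness in a unary system of dimension $O(s)$: let accepting configurations loop, and give rejecting ones no successor. Binary systems capture alternating space $O(s)$ in the same way. A universal configuration is related to the pair of its successors, and an existential one to $(c',c')$ for each successor~$c'$. By~\cite{CKS81}, alternating space $O(s)$ equals deterministic time $2^{O(s)}$.

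\begin{lem}[Simulation]\label{lem:sim}
Let $b\in\{1,2\}$. From a $(d,b)$-witness with modalities of arity at most $r$, a $b$-ary system of dimension $m$, and a configuration $c_0$, one can compute a formula $\chi$ such that:
\begin{enumerate}
\item $\chi$ has just one fixpoint operator, which is a greatest fixpoint;
\item if $c_0$ is live, then $\chi$ is satisfiable;
\item if $\chi$ has a model on $C$, then $c_0$ lies in a closed set of size at most $|C|$.
\end{enumerate}
The running time is polynomial in the input size and in $2^{m/(d+1)}$, with an exponent that depends only on~$r$.
\end{lem}
\begin{proof}
Let the witness be $(\gamma,\Theta)$, with $d$-essential sets $u_1,\dots,u_b$. Note that $d<|V|$.

We use a Reed--Solomon code~\cite{RS60}. Put $\lambda=\lceil bm/(d+1)\rceil$, choose a prime $q$ between $\max(|V|,2^\lambda)$ and twice that number, and identify $V$ with a subset of $\mathbb F_q$. A \emph{message} is a tuple $z\in(\{0,1\}^m)^b$. Cut it into $d+1$ blocks of at most $\lambda$ bits, and use these as the coefficients of a polynomial $f_z$ over $\mathbb F_q$ of degree at most~$d$. Polynomials of distinct messages agree on at most $d$ points.

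We use atoms to store, in each state, two messages $\mathit{in}$ and $\mathit{out}$, and field elements $I_v,O_v$ for $v\in V$. With auxiliary atoms for the gates of circuits, a propositional formula $\mathsf{loc}$ of polynomial size expresses that
\begin{itemize}
\item $I_v=f_{\mathit{in}}(v)$ and $O_v=f_{\mathit{out}}(v)$ for all $v\in V$, and
\item $(\mathit{in}_i,\mathit{out})\in T$ if the state has type $u_i$.
\end{itemize}
For $v\in V$ and $s\in\mathbb F_q$, put
\begin{align*}
\alpha_{v,s}(X)&=\bigvee_{\substack{u\in\Theta\setminus\{u_1,\dots,u_b\}\\ v\in u}}\type(u)\;\lor\bigvee_{i\,:\,v\in u_i}\bigl(\type(u_i)\land I_v=s\land X\bigr),\\
\Phi&=\nu X.\;\mathsf{loc}\land\bigwedge_{\hearts(v_1,\dots,v_l)\in\gamma}\;\bigvee_{s\in\mathbb F_q^l}\Bigl(\bigwedge_{j\le l}O_{v_j}=s_j\land\hearts\bigl(\alpha_{v_1,s_1}(X),\dots,\alpha_{v_l,s_l}(X)\bigr)\Bigr),\\
\chi&=\type(u_1)\land\mathit{in}_1=c_0\land\Phi.
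\end{align*}
There are at most $|\gamma|q^r$ modal operators in $\chi$. This gives (1) and the time bound.

(2) Let $Z\ni c_0$ be closed. For $c\in Z$, fix $\mathrm{next}(c)\in Z^b$ with $(c,\mathrm{next}(c))\in T$. Besides the dummies, take states $(i,z)$ for $i\le b$ and $z\in Z^b$. Such a state has type $u_i$ and stores $\mathit{in}=z$ and $\mathit{out}=z':=\mathrm{next}(z_i)$. Its other atoms are chosen to satisfy $\mathsf{loc}$. Attach to it the states $(1,z'),\dots,(b,z')$.

Interpret $X$ as the set of all states $(i,z)$. Whenever $v\in u$, the state $g(u)$ then satisfies $\alpha_{v,f_{z'}(v)}(X)$. By Lemma~\ref{lem:cover}, this interpretation of $X$ is a postfixpoint of the body of~$\Phi$. Hence $(1,(c_0,\dots,c_0))$ satisfies~$\chi$.

(3) Let $Z$ consist of the values $\mathit{in}_i$ stored at states that satisfy $\type(u_i)\land\Phi$, for $i\le b$. Then $c_0\in Z$ and $|Z|\le|C|$. Let $x$ be such a state, with $\mathit{out}=z$. In view of $\mathsf{loc}$, it suffices to show $z\in Z^b$.

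The element $\xi(x)$ satisfies $\gamma$ under the marking
\[
\rho(y)=\{v\mid y\models\alpha_{v,f_z(v)}(\Phi)\},
\]
and every nonempty $\rho(y)$ is contained in the type of~$y$. Fix $j\le b$. If all states $y$ of type $u_j$ had $|\rho(y)|\le d$, then by Lemma~\ref{lem:cover}, $u_j$ would not be $d$-essential. So some $y$ of type $u_j$ has $|\rho(y)|>d$. This state satisfies $\Phi$, and the polynomial of its message $\mathit{in}$ agrees with $f_z$ on $\rho(y)$. Thus its message is $z$, and $z_j\in Z$.
\end{proof}

Taking $d=m$, we obtain polynomial-time reductions.

\begin{thm}[Hardness]\label{thm:hard}
If the logic has polynomial $1$-witnesses, then $\Sat$ is \PSpace-hard. If it has polynomial $2$-witnesses, then $\Sat$ is \ExpTime-hard.\qed
\end{thm}

\paragraph{Non-trivial logics.}
Let $\hearts$ be a non-constant modality. We abbreviate $\hearts(A,\dots,A)$ to $\hearts A$, and likewise for $\overline\hearts$. By monotonicity, some $t\in FX$ satisfies $\hearts X$ but not $\hearts\emptyset$, and hence satisfies both $\hearts X$ and $\overline\hearts X$. Moreover, $\hearts A$ and $\overline\hearts B$ can hold together only if $A\cap B\neq\emptyset$.

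\begin{thm}[Universal lower bound]\label{thm:pi2}
For every non-trivial logic, $\Sat$ is $\Pi_2^p$-hard.
\end{thm}
\begin{proof}
Put $\gamma_N=\{\hearts a_i,\overline\hearts b_i\mid 1\le i\le N\}$. The pair $(\gamma_N,\{V\})$ is satisfiable. If $V$ is $(2N-1)$-essential for every $N\ge1$, then $\Sat$ is \PSpace-hard by Theorem~\ref{thm:hard}.

Otherwise, fix $N$ such that $\gamma=\gamma_N$ is satisfiable over the proper subsets of~$V$. Put $A=\{a_1,\dots,a_N\}$ and $B=\{b_1,\dots,b_N\}$. Let $\Theta$ be a minimal family of proper subsets of $V$ such that $A,B\in\Theta$ and $(\gamma,\Theta)$ is satisfiable. Each $\{a_i,b_i\}$ lies in some member of $\Theta$, and no member contains all these sets. So $\Theta\setminus\{A,B\}$ has two distinct members $u_0,u_1$.

\emph{Derived modalities.} For $e\in\{0,1\}$, let $\alpha_v^e(\phi)$ be $\bigvee_{u\in\Theta,\,v\in u}\type(u)$ with $\type(u_e)$ replaced by $\type(u_e)\land\phi$. Put
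\[
L_e\phi=\bigwedge_{i\le N}\hearts\,\alpha^e_{a_i}(\phi),\qquad R_e\phi=\bigwedge_{i\le N}\overline\hearts\,\alpha^e_{b_i}(\phi).
\]
These define monotone operators on sets of states, with two properties.
\begin{enumerate}
\item[(i)] If $y_0,y_1$ of types $u_0,u_1$ are attached to $x$, then $x\in L_e\{y_e\}\cap R_e\{y_e\}$.
\item[(ii)] In every model, $L_eD\cap R_eE\neq\emptyset$ implies $D\cap E\neq\emptyset$.
\end{enumerate}
Property (i) is Lemma~\ref{lem:cover}. For (ii), mark a state with $a_i$ if it lies in $\alpha_{a_i}^e(D)$, and with $b_i$ if it lies in $\alpha^e_{b_i}(E)$. If $D\cap E=\emptyset$, the marking of each state of type $u_e$ is contained in $A$ or in $B$. Then $(\gamma,\Theta\setminus\{u_e\})$ is satisfiable, contradicting minimality.

\emph{The reduction.} Consider a sentence $\forall p_1\dots p_m\,\exists\vec q.\,\beta$, with $\beta$ propositional. Choose distinct binary words $w_1,\dots,w_m$ of length $\lceil\log m\rceil+1$, all ending in~$0$. Let $L^j$ be the composite of the operators $L_e$ along $w_j$, and define $R^j$ likewise. Since $N$ is fixed, these composites have polynomial size, and they inherit~(ii). Let $\chi=\Phi\land\Psi$, where
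\begin{align*}
\Phi&=\nu X_{2m}.\,\mu X_{2m-1}\dots\nu X_2.\,\mu X_1.\;\beta\land\bigwedge_j\bigl((p_j\land L^jX_{2j})\lor(\neg p_j\land L^jX_{2j-1})\bigr),\\
\Psi&=\nu Y_{2m}.\,\mu Y_{2m-1}\dots\nu Y_2.\,\mu Y_1.\;\bigwedge_j\bigl((\neg p_j\land R^jY_{2j})\lor(p_j\land R^jY_{2j-1})\bigr).
\end{align*}
On a given model, any monotone operator is the modality of a monotone neighbourhood structure. We may therefore treat $L^j$ and $R^j$ as primitive in the model checking game. In a round of the game for $\Phi$ at $x$, player $\forall$ either checks $\beta$ or picks $j$. Then $\exists$ picks $D$ with $x\in L^jD$, and $\forall$ picks the next state in~$D$. The round has priority $2j$ if $x\models p_j$, and $2j-1$ otherwise. The game for $\Psi$ is the same, with $R^j$, without $\beta$, and with the two priorities swapped.

Suppose that the sentence is true. Take a state of type $u_0$ for each assignment $x\in\{0,1\}^m$ to the $p_j$, with values for $\vec q$ that satisfy~$\beta$. For each nonempty proper prefix $w$ of some $w_j$, add a state $(x,w)$ of type $u_e$, where $e$ is the last letter of~$w$. Let $(x,\epsilon)$ be $x$, and let $(x,w_j)$ be $x$ with bit $j$ flipped. For each proper prefix $w$, attach $(x,w0)$ and $(x,w1)$ to $(x,w)$, using a dummy for an undefined state. By (i), $\exists$ can always answer $j$ with $\{(x,w_j)\}$. Let $j$ be the greatest index picked infinitely often in a play. The value of $p_j$ alternates between these rounds, so the greatest recurring priority is~$2j$. Thus $\exists$ wins both games.

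Suppose now that no $\vec q$ satisfies $\beta$ under some assignment $x^*$, but that $\chi$ holds at some state. We play both games at once, against winning strategies of~$\exists$. The current state satisfies $\beta$, so it differs from $x^*$ in some $p_j$. Pick this $j$ in both games. By (ii), the two answers intersect, and we continue at a common element. Let $j$ be the greatest index picked infinitely often. The atom $p_j$ has the same value whenever $j$ is picked. So the greatest recurring priority in one of the two plays is $2j-1$, a contradiction.
\end{proof}

Let $\Dist$ be the functor of discrete distributions with real probabilities.

\begin{prop}[Markov chains]\label{prop:markov}
Every non-trivial logic over $\Dist$ has polynomial $2$-witnesses, and hence is \ExpTime-hard.
\end{prop}
\begin{proof}
By naturality and monotonicity, $\hearts A$ says that the probability of $A$ lies in an interval $[p,1]$ or $(p,1]$. Passing to the dual if necessary, we may assume that the interval is $[p,1]$ with $0<p\le1$. If $p=1$, use Example~\ref{ex:degree}.\ref{ex:K}.

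Otherwise, choose $M\ge2$ with $\lceil pM\rceil-pM<1-p$. For rational $p$, a denominator will do; for irrational $p$, use the density of its multiples modulo~$1$. With $s=\lceil pM\rceil$ we have $1\le s<M$ and
\[
\delta:=p-\frac{s-1}{M-1}>0.
\]
Let $N=\lfloor d/\delta\rfloor+1$. Take variables $(J,j)$ for all $s$-element sets $J\subseteq\{1,\dots,M\}$ and all $j\le N$. Let $\gamma$ consist of all literals $\hearts(J,j)$, and let $\Theta$ consist of the $M$ distinct sets $u_i=\{(J,j)\mid i\in J\}$. The uniform distribution satisfies~$\gamma$.

Replace $u_i$ by $\{u_i\}|_d$, and consider any distribution on the new family. Let $J$ consist of $i$ and the indices of the $s-1$ least probable remaining sets $u_{i'}$. These sets have total probability at most $(s-1)/(M-1)$. For some $j$, the members of $\{u_i\}|_d$ containing $(J,j)$ have total probability at most $d/N<\delta$. So $\hearts(J,j)$ fails, and every $u_i$ is $d$-essential.
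\end{proof}

Together with the upper bound of~\cite{HS24}, this shows that every non-trivial choice of modalities from the probabilistic $\mu$-calculus with polynomial inequalities gives an \ExpTime-complete logic. For instance, the threshold $0.95$ and its dual suffice.

\section{The Classification}\label{sec:class}

\paragraph{Arbitrary functors.}
In a general logic, we have no control over the size of witnesses (Remark~\ref{rem:limits}). Lemma~\ref{lem:sim} still applies with a fixed large $d$, and then yields subexponential reductions. We exploit these through two hypotheses.
\begin{description}
\item[$(\mathrm H_{\mathrm{alt}})$] For every $j$, there are $\varepsilon>0$ and a language in $\mathrm{DSPACE}(O(n))$ that is not in $\Sigma_j\mathrm{TIME}(2^{\varepsilon n})$.
\item[$(\mathrm H_{\mathrm{sp}})$] There are $\varepsilon>0$ and a language in $\mathrm{DTIME}(2^{O(n)})$ that is not in $\mathrm{DSPACE}(2^{\varepsilon n})$.
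\end{description}
Both are unproved. They strengthen $\PH\neq\PSpace$ and $\PSpace\neq\ExpTime$ in the way that the exponential time hypothesis strengthens $\mathrm P\neq\NP$.

\begin{thm}[Classification by degree]\label{thm:main}
For every logic of bounded arity, the following hold.
\begin{enumerate}
\item Assuming $\NP\neq\mathrm{coNP}$: $\Sat\in\NP$ iff the logic is trivial and $\OS\in\NP$.
\item Assuming $(\mathrm H_{\mathrm{alt}})$: $\Sat\in\PH$ iff the degree is $0$ and $\OS\in\PH$.
\item Assuming $(\mathrm H_{\mathrm{sp}})$: $\Sat\in\PSpace$ iff the degree is at most $1$ and $\OS\in\PSpace$.
\item Without any assumption: the degree is $0$ iff for every fixed $k$, the satisfiable formulae of alternation depth at most $k$ have models with polynomially many states.
\end{enumerate}
The assumptions are used only for `only if'.
\end{thm}
\begin{proof}
All upper bounds are in Theorem~\ref{thm:upper}, and the conditions on $\OS$ are necessary by Lemma~\ref{lem:os}. The rest of (1) follows from Theorem~\ref{thm:pi2}.

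(2), (3) Let the degree be at least $b\in\{1,2\}$. Take a language in $\mathrm{DSPACE}(O(n))$ if $b=1$, and in $\mathrm{DTIME}(2^{O(n)})$ if $b=2$. It reduces to liveness in $b$-ary systems of dimension $O(n)$. For any fixed $d$, we can build a $(d,b)$-witness into the algorithm of Lemma~\ref{lem:sim}. The exponent in that lemma does not depend on~$d$. So for every $\delta>0$, the language reduces to $\Sat$ in time $O(2^{\delta n})$. If $b=1$ and $\Sat\in\Sigma_j^p$, this contradicts $(\mathrm H_{\mathrm{alt}})$. If $b=2$ and $\Sat\in\PSpace$, it contradicts $(\mathrm H_{\mathrm{sp}})$.

(4) Let the degree be positive. Apply Lemma~\ref{lem:sim} to the unary system that counts modulo~$2^m$. For every $\delta>0$, we obtain satisfiable formulae of alternation depth $1$ and size $O(2^{\delta m})$, all of whose models have at least $2^m$ states.
\end{proof}

\begin{rem}[Scope of the theorem]\label{rem:limits}
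Witnesses can be arbitrarily large. Let $f(j)\ge j$, with $f(j)/j$ non-decreasing. Restrict $\Mon$ to systems in which, for all $j\ge1$, every sequence of $f(j)$ members has $j$ entries with a common point. Then $f(d+1)$ diamonds with distinct variables, together with $\Theta=\{V\}$, form a $(d,1)$-witness. But for $d\ge2$, a satisfiable pair with at most $f(d+1)/(d+1)$ literals remains satisfiable over $\Theta|_d$, by the system that the arguments of its diamonds generate. The conditions for $j\le d$ are inherited, and for $j>d$ some generator is repeated $j$ times.

Bounded arity cannot simply be dropped. Adding to the monotone $\mu$-calculus all modalities $\Diamond(a_1\land\dots\land a_r)$ and their duals makes the degree positive, but changes neither complexity nor model sizes.
\end{rem}

\paragraph{Kripke polynomial functors.}
For a large class of functors, one witness can be amplified to polynomial witnesses. This removes the complexity assumptions.

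For $c\ge1$, let $\Bag_cX$ be the set of maps $X\to\{0,\dots,c\}$. On maps, $\Bag_c$ adds multiplicities along fibres and truncates at~$c$. Thus $\Bag_1=\Pow$, and $\Bag_c$ interprets the graded modalities `more than $j$ successors' for $j<c$. The \emph{graded Kripke polynomial functors} are given by
\[
F,G::=\mathrm{Id}\mid E\mid F+G\mid F\times G\mid\Bag_c\circ G,
\]
where $E$ ranges over finite sets. They preserve finite sets.

The next lemma selects from an element of $FX$ a small part that preserves given observations. What matters is that each selected point depends on only boundedly many of the observations.

\begin{lem}[Selection]\label{lem:select}
For every graded Kripke polynomial functor $F$ and every finite set $Y$, there are constants $h$ and $K\ge1$ with the following property. Given $t\in FX$, one can assign to each set $J$ of at most $h$ maps $X\to Y$ a set $W(J)\subseteq X$ of size at most $K$, such that for every finite set $I$ of maps $X\to Y$ there is
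\[
t_I\in FX_I,\qquad X_I=\bigcup\{W(J)\mid J\subseteq I,\ |J|\le h\},
\]
with $F(f|_{X_I})(t_I)=Ff(t)$ for all $f\in I$. Moreover, $t_I$ is denoted by a term of size $O((|I|+1)^h)$ with leaves in $X_I$ or in the constant sets.
\end{lem}
\begin{proof}
We use induction on $F$. For the identity, put $h=0$, $W(\emptyset)=\{t\}$, and $t_I=t$. For constants, put $h=0$, $W(\emptyset)=\emptyset$, and $t_I=t$. For sums and products, take the larger value of $h$, and use the data of the relevant summand or the union of the data of both factors.

Let $F=\Bag_c\circ G$, with constant $h_G$ for $G$ and assignments $W_s$ for $s\in GX$. For each $f\colon X\to Y$ and $z\in GY$, choose at most $c$ elements $s\in GX$ with $Gf(s)=z$ whose multiplicities in $t$ have truncated sum $Ff(t)(z)$. Let $E_f$ be the set of all elements chosen for $f$, so $|E_f|\le c\,|GY|$. Put $h=h_G+1$ and
\[
W(J)=\bigcup\{W_s(J')\mid f\in J,\ s\in E_f,\ J'\subseteq J,\ |J'|\le h_G\}.
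\]
These sets have bounded size. For $s\in\bigcup_{f\in I}E_f$, the element $s_I$ lives over a subset of $X_I$, and we regard it as an element of $GX_I$. Let $t_I$ be the truncated sum of these $s_I$, each with multiplicity~$t(s)$.

For $f\in I$ we have $G(f|_{X_I})(s_I)=Gf(s)$. So the multiplicity of $z$ in $F(f|_{X_I})(t_I)$ is at most its multiplicity in $Ff(t)$, and $E_f$ alone attains that value. The sum has $O(|I|)$ summands, which gives the size bound.
\end{proof}

\begin{lem}[Amplification]\label{lem:amp}
Let $F$ be graded Kripke polynomial and let $\Lambda$ be finite. If the degree is at least $b\ge1$, then the logic has polynomial $b$-witnesses.
\end{lem}
\begin{proof}
Let $r$ bound the arities, and take $h,K$ from Lemma~\ref{lem:select} for $Y=\{0,1\}^r$. Fix an $(hr,b)$-witness $(\gamma,\Theta)$, and put $\varepsilon=1/(2^{|\gamma|+1}|\gamma|K)$.

For $\ell\in\gamma$ and $j\le N$, let $\ell^j$ be the copy of $\ell$ in which each variable $v$ is replaced by $(v,\ell,j)$. Let $\gamma^N$ consist of all these copies. For $u\in\Theta$, let $u^N$ consist of all copies of the variables in $u$, and put $\Theta^N=\{u^N\mid u\in\Theta\}$. The pair $(\gamma^N,\Theta^N)$ is satisfiable and computable in time polynomial in~$N$. It suffices to show that $u^N$ is $\lfloor\varepsilon N\rfloor$-essential whenever $u$ is $hr$-essential.

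Suppose not. Then some $t\in FX$ satisfies $\gamma^N$ under a marking $\rho$ with two kinds of points. A point $x$ either has $\rho(x)=u'^N$ with $u'\in\Theta\setminus\{u\}$, or is \emph{thin}, meaning that $\rho(x)\subseteq u^N$ and $|\rho(x)|\le\varepsilon N$. Let $f_{\ell,j}\colon X\to Y$ record which arguments of $\ell^j$ hold at a point, padded with zeros. By naturality, the truth of $\ell^j$ depends only on $Ff_{\ell,j}(t)$.

Choose $j(\ell)\le N$ uniformly at random, independently for each $\ell\in\gamma$. For $L\subseteq\gamma$ with $|L|\le h$, put
\[
W_L=W(\{f_{\ell,j(\ell)}\mid\ell\in L\}).
\]
For $\ell\notin L$, say that $L$ \emph{hits} $\ell$ if some thin point of $W_L$ is marked with a variable of $\ell^{j(\ell)}$. The set $W_L$ is independent of $j(\ell)$, and each thin point meets at most $\varepsilon N$ copies of~$\ell$. So $L$ hits $\ell$ with probability at most $K\varepsilon$. There are at most $2^{|\gamma|}|\gamma|$ pairs $(L,\ell)$, so some choice of the $j(\ell)$ has no hits. Fix such a choice.

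Put $I=\{f_{\ell,j(\ell)}\mid\ell\in\gamma\}$. Then $t_I$ satisfies every $\ell^{j(\ell)}$ under the restriction of $\rho$ to $X_I$. By monotonicity, it satisfies $\gamma$ under
\[
\rho'(x)=\{v\mid(v,\ell,j(\ell))\in\rho(x)\text{ for some }\ell\}.
\]
Every $x\in X_I$ lies in some $W_L$. If $x$ is thin, then only literals in $L$ contribute to $\rho'(x)$, so $\rho'(x)\in\{u\}|_{hr}$. Otherwise $\rho'(x)$ is contained in a member of $\Theta\setminus\{u\}$. By Lemma~\ref{lem:cover}, $u$ is not $hr$-essential, a contradiction.
\end{proof}

\begin{thm}[Four-way classification]\label{thm:four}
Let $F$ be a graded Kripke polynomial functor with $F1\neq\emptyset$, and let $\Lambda$ be any finite set of monotone modalities for $F$ that is closed under duals. Then $\Sat$ is
\begin{enumerate}
\item $\NP$-complete if the logic is trivial;
\item $\Pi_2^p$-complete if it is non-trivial and has degree $0$;
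\item \PSpace-complete if it has degree $1$;
\item \ExpTime-complete if it has degree at least $2$.
\end{enumerate}
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:select} to the maps that record the arguments of the literals in $\gamma$. It shows that a satisfiable pair is satisfied by a term of size polynomial in $|\gamma|$, whose non-constant leaves are members of the given family. Since $\Lambda$ is finite, literals can be evaluated on such a term in polynomial time. So $\OS\in\NP$, and Theorem~\ref{thm:upper} gives the upper bounds in (1)--(3).

Enumerating these terms takes time exponential in a polynomial in the size of $\gamma$ alone. Thus the strict one-step satisfiability problem is in \ExpTime, and by~\cite[Section~6]{HS24} this implies $\Sat\in\ExpTime$.

$\NP$-hardness comes from propositional logic, and $\Pi_2^p$-hardness is Theorem~\ref{thm:pi2}. The other lower bounds follow from Lemma~\ref{lem:amp} and Theorem~\ref{thm:hard}.
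\end{proof}

\begin{exa}[Complexity bounds]
Theorems~\ref{thm:upper}, \ref{thm:hard} and~\ref{thm:pi2} also apply directly to the logics of Example~\ref{ex:degree}. For a fixed number of at least two agents, the alternating-time $\mu$-calculus without the empty and the grand coalition is $\Pi_2^p$-complete, and $\NP$-complete at each fixed alternation depth. The same holds for the monotone $\mu$-calculus. Adding one linear-time modality to either of them raises the degree to~$1$, and the result is \PSpace-complete. The logic of consistent beliefs in Example~\ref{ex:degree}.\ref{ex:core} is \PSpace-complete for one agent. For two agents it is \ExpTime-complete, with the upper bound from~\cite{HS24}.
\end{exa}

\section{Conclusion}

For modalities of bounded arity, the degree and the complexity of one-step satisfiability together determine whether a coalgebraic $\mu$-calculus lies in $\PH$ or in \PSpace. Over arbitrary functors, the negative half of this statement depends on $(\mathrm H_{\mathrm{alt}})$ and $(\mathrm H_{\mathrm{sp}})$. For finitely many modalities over graded Kripke polynomial functors, we have obtained unconditional completeness results, and only four complexity classes occur.

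Three questions remain open. We do not know whether the case distinction in Theorem~\ref{thm:four} is decidable from $F$ and $\Lambda$. We have not extended amplification to composite functors that involve $\Dist$. Finally, a classification for unbounded arity will need a finer invariant than the degree.

\end{document}
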